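\documentclass[pra,twocolumn,amsmath]{revtex4-1}
\usepackage{amssymb,amsthm}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ave}[1]{\langle #1\rangle}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\tp}{^{\mathsf T}}
\newtheorem*{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Relevant observables of gaussian states via data processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\'eny and Osborne traced the role of low-momentum correlation functions in renormalisation to a theorem on information metrics: the principal observables of a gaussian channel at a gaussian state are Wick polynomials, whose relevance in a coarse-grained free field decays with degree and momentum. We give a short proof for finitely many classical or bosonic modes and every monotone metric. It replaces the calculation of the metric by the fact that channels contract it. On two copies of the state, this fact shows that attenuation is self-adjoint. Comparing the given channel with two attenuations then bounds the relevance from above and below. Classically the bounds coincide and solve the problem exactly. For a Klein-Gordon field with a cutoff and at nonzero temperature, they give the known decay in momentum and field resolution, with explicit constants and a matching lower bound.
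\end{abstract}

\maketitle

The renormalisation group (RG) identifies theories which agree on the observables that matter at long distances~\cite{wilson}. B\'eny and Osborne~\cite{BO,BO13} proposed to select these observables statistically. Alice holds a system in a state close to $\rho$, and Bob observes it through a channel $\mc E$. A singular value decomposition of $\mc E$, taken in an information metric, yields \emph{principal observables}, ranked by their \emph{relevance} to Bob.

The link with quantum field theory rests on their solution of this problem for gaussian $\rho$ and $\mc E$~\cite[Appendices A and C]{BO}, which has three parts. First, the principal observables are Wick polynomials, for every monotone metric. Second, in the classical case they are explicit products of Hermite polynomials. Third, for a Klein-Gordon field seen with spatial resolution $\sigma$ and field resolution $y$, the relevance of a product of fields in modes $k_1,\dots,k_n$ decays at least as fast as $e^{-\sigma^2\sum_ik_i^2}$ and as $y^{-2n}$.

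The existing proofs compute the scalar product of two Wick exponentials. In Ref.~\cite{BO} this is done with imaginary time evolution on a complexified phase space. The classical case is a separate calculation, and the decay comes from asymptotic expansions of $2^n\times2^n$ matrices. The method is developed in Refs.~\cite{beny15,debrota,beny17}. The same kind of calculation underlies more recent treatments of the scalar products ${\rm Tr}(\rho^{1-s}F^\dagger\rho^sF')$~\cite{BR,LWW,li}.

Our aim is to obtain all three parts from one argument, in which this scalar product is never computed. The metric enters through its monotonicity under channels, and through a crude upper bound which ensures convergence. We evaluate it only at the very end, on a single ladder operator, to recover the two explicit eigenvalues given in Ref.~\cite{BO}.

Several ingredients are borrowed. Viewing gaussian channels as second quantised maps goes back to Nelson~\cite{nelson} and to Evans and Lewis~\cite{EL}, and the one-line identity~(\ref{gamma}) also appears in Ref.~\cite{BO}. Mixing two copies of a gaussian is the usual route to Mehler's formula, and the classical result is in essence the canonical correlation analysis of gaussian variables~\cite{lancaster}. Liu, Wan and Wu~\cite[Sec.~3]{LWW} bound the entropy contraction of a gaussian semigroup by comparison with an attenuation and data processing; our upper bound uses that idea mode by mode. What we add, as far as we know, is to derive the orthogonality of Wick polynomials from monotonicity as well, and to reverse the comparison for a lower bound.

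\section{General framework}

A system consists of a finite-dimensional real vector space $V$ and fields $\Phi(f)$, linear in $f\in V$, with
\begin{equation}
[\Phi(f),\Phi(g)]=i(f,\Delta g).
\end{equation}
It is quantum if $\Delta$ is invertible and classical if $\Delta=0$. In any one statement, all systems are of the same kind. We write $\rho(F)$ for expectation values. A (centred) gaussian state has $\rho(e^{i\Phi(f)})=e^{-\frac12(f,Af)}$, with covariance $A$ such that
\begin{equation}
|f|_\rho^2:=\bigl(\bar f,(A+\tfrac i2\Delta)f\bigr)\ge0
\end{equation}
for all complex $f$. We take covariances to be positive definite, which is automatic in the quantum case.

A monotone metric is specified by an operator monotone function $\theta>0$ on $(0,\infty)$, with $\theta(1)=1$ and $\theta(x)=x\theta(1/x)$~\cite{petz96}. Put $\theta(p,q)=q\theta(p/q)$, extended by continuity to $pq=0$. In an eigenbasis of $\rho$, with eigenvalues $p_i$, the scalar product of two observables is
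\begin{equation}
\label{metric}
\ave{F,F'}_\rho=\sum_{ij}\theta(p_i,p_j)\,\overline{F_{ij}}\,F'_{ij}.
\end{equation}
Classically it is $\rho(\bar FF')$. The relative entropy corresponds to $\theta(x)=(x-1)/\log x$.

Let $\mc H_\rho$ be the completion of the bounded observables, modulo those of norm zero. Since $\theta$ is concave and $\theta'(1)=\frac12$, we have $\theta(p,q)\le(p+q)/2$, so
\begin{equation}
\label{crude}
\|F\|_\rho^2\le\tfrac12\rho(F^\dagger F+FF^\dagger).
\end{equation}
Hence polynomials in the fields belong to $\mc H_\rho$. Also, the operators $e^{i\Phi(f)}$ span a dense subspace of $\mc H_\rho$. Indeed, they are total for the seminorm on the right of Equ.~(\ref{crude}), by the bicommutant theorem or, classically, by uniqueness of Fourier transforms.

We use two standard facts.

\emph{Gaussian channels}~\cite{DVV,holevo}. Let $X:V'\to V$ be real linear and let $Y$ be real symmetric on $V'$. The formula
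\begin{equation}
\label{channel}
\mc E^\dagger(e^{i\Phi(f)})=e^{i\Phi(Xf)-\frac12(f,Yf)}
\end{equation}
defines a channel if and only if $Y+\frac i2\Delta'-\frac i2X\tp\Delta X\ge0$. The state $\mc E(\rho)$ then has covariance $B=X\tp AX+Y$.

\emph{Data processing}~\cite{petz85,petz96}. For every channel $\mc E$ and bounded observable $F$,
\begin{equation}
\label{dp}
\|\mc E^\dagger(F)\|_\rho\le\|F\|_{\mc E(\rho)}.
\end{equation}
This is the property after which monotone metrics are named. Its proof is recalled in Appendix~B.

Thus $\mc E^\dagger$ extends to a contraction $\mc H_{\mc E(\rho)}\to\mc H_\rho$. Its Hilbert space adjoint is the map $\mc R_\rho^\dagger$ of Ref.~\cite{BO}. The principal observables are the eigenvectors of
\begin{equation}
\mc T=\mc E^\dagger\mc R_\rho^\dagger=\mc E^\dagger(\mc E^\dagger)^*,
\end{equation}
and the relevance of a nonzero $F\in\mc H_\rho$ is $\eta(F)=\ave{F,\mc TF}_\rho/\|F\|_\rho^2$.

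\section{One classical mode}

The idea is already visible for one normal variable of variance $\tau^2$, observed with added normal noise of variance $\sigma^2$. After rescaling, Alice has $x$ and Bob has $z=cx+\sqrt{1-c^2}\,\xi$, where $x$ and $\xi$ are independent standard normals and $c^2=\tau^2/(\tau^2+\sigma^2)$. Averaging over $\xi$ sends $e^{itz+t^2/2}$ to $e^{ictx+(ct)^2/2}$. Therefore $\mc E^\dagger$ multiplies the Hermite polynomial ${\rm He}_n$ by $c^n$.

There is no need to calculate the adjoint. The pair $(x,z)$ has the same law as $(z,x)$, so $\mc E^\dagger$ is self-adjoint. It follows that the ${\rm He}_n$ are orthogonal, and that they are principal with relevance $c^{2n}$. We will see that data processing enforces this symmetry in every monotone metric.

\section{General gaussian states}

A \emph{splitting} for $\rho$ and $\mc E$ is a pair of decompositions $V=\bigoplus_kV_k$ and $V'=\bigoplus_kV'_k$ in which the forms $A,\Delta$ and $B,\Delta'$ are block diagonal, and $X=\bigoplus_kX_k$ with $X_k:V_k'\to V_k$. In particular $|f|_\rho^2=\sum_k|f_k|_\rho^2$. The splitting with a single block is always available.

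For real $f$, let $G_\rho(f)=e^{i\Phi(f)+\frac12(f,Af)}$. The observable $\Phi(f)$ is normally distributed, with variance $a^2=(f,Af)$. The one-variable Hermite expansion gives
\begin{equation}
\label{hermite}
G_\rho(f)=\sum_{n\ge0}\frac{i^n}{n!}\wick{\Phi(f)^n},
\end{equation}
where $\wick{\Phi(f)^n}=a^n{\rm He}_n(\Phi(f)/a)$. This series converges in $L^2$ of the normal law, and so in $\mc H_\rho$ by Equ.~(\ref{crude}).

The term $\wick{\Phi(f)^n}$ is a homogeneous polynomial of degree $n$ in $f$. Its polarisation is the Wick product $\wick{\Phi(f_1)\cdots\Phi(f_n)}$, which is symmetric and multilinear. For a multiset $\mathbf k=\{k_1,\dots,k_n\}$ of blocks, we define the \emph{sector}
\begin{equation}
\mc W_{\mathbf k}={\rm span}\{\wick{\Phi(f_1)\cdots\Phi(f_n)}\;:\;f_i\in V_{k_i}\}.
\end{equation}
The empty multiset gives the constants. If the $k_i$ are distinct, the fields commute and $(f_i,Af_j)=0$ for $i\ne j$, so the Wick product is the ordinary product.

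\begin{theorem}
Let $\rho$ and $\mc E$ be a gaussian state and channel on finitely many classical or quantum modes, with $A,B>0$. Fix a splitting and a monotone metric.

(i) The space $\mc H_\rho$ is the orthogonal sum of the sectors, and $\mc T$ preserves each of them. It has an orthogonal basis of principal observables, each a hermitian Wick polynomial lying in one sector.

(ii) Let $0\le\ell_k\le u_k\le1$ satisfy
\begin{equation}
\label{hyp}
\ell_k|g|_{\mc E(\rho)}\le|Xg|_\rho\le u_k|g|_{\mc E(\rho)}
\end{equation}
for all $g$ in the complexification of $V_k'$, with $\ell_k=0$ unless $X_k$ is invertible. Then every nonzero $F\in\mc W_{\mathbf k}$ has
\begin{equation}
\label{bounds}
\prod_{i=1}^n\ell_{k_i}^2\le\eta(F)\le\prod_{i=1}^nu_{k_i}^2.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: contractions of fields give contractions of observables.}
Let $\rho_1,\rho_2$ be gaussian states of any two systems, with covariances $A_1,A_2$. Call a real linear map $Z$ from the space of the second to that of the first \emph{admissible} if $|Zf|_{\rho_1}\le|f|_{\rho_2}$ for all complex $f$. This is exactly the condition for the pair $(Z,A_2-Z\tp A_1Z)$ to define a gaussian channel, and that channel sends $\rho_1$ to $\rho_2$. By Equs.~(\ref{channel}) and~(\ref{dp}), it gives a contraction $\Gamma(Z):\mc H_{\rho_2}\to\mc H_{\rho_1}$ with
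\begin{equation}
\label{gamma}
\Gamma(Z)\,G_{\rho_2}(f)=G_{\rho_1}(Zf).
\end{equation}
By density, $\Gamma(ZZ')=\Gamma(Z)\Gamma(Z')$ and $\Gamma(1)=1$. Replace $f$ by $tf$ in Equ.~(\ref{gamma}), compare powers of $t$, and polarise:
\begin{equation}
\label{onwick}
\Gamma(Z)\,\wick{\Phi(f_1)\cdots\Phi(f_n)}=\wick{\Phi(Zf_1)\cdots\Phi(Zf_n)}.
\end{equation}
The given $X$ is admissible for $\rho$ and $\mc E(\rho)$, and $\mc E^\dagger=\Gamma(X)$.

\emph{Step 2: attenuations are self-adjoint.}
An \emph{attenuation} is a map $C$ on $V$ which multiplies each $V_k$ by a number $c_k\in[0,1]$. Put $C'=\sqrt{1-C^2}$. Take two copies of the system, in the state $\rho\otimes\rho$, and define
\begin{equation}
J_Cf=Cf\oplus C'f,\qquad K_C(f\oplus g)=Cf+C'g.
\end{equation}
Both maps are admissible: $J_C$ preserves $|\cdot|$, and on each block $|c_kf+c_k'g|_\rho^2\le|f|_\rho^2+|g|_\rho^2$ by the Cauchy-Schwarz inequality. Since $K_CJ_C=1$, the contractions $P=\Gamma(J_C)$ and $Q=\Gamma(K_C)$ satisfy $QP=1$. This forces $Q^*=P$, because
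\[
\|Q^*F-PF\|^2\le2\|F\|^2-2\,{\rm Re}\,\ave{F,QPF}=0.
\]
Now $C=K_1J_C=K_CJ_1$, and so
\[
\Gamma(C)^*=\Gamma(J_C)^*\Gamma(K_1)^*=\Gamma(K_C)\Gamma(J_1)=\Gamma(C).
\]

By Equ.~(\ref{onwick}), $\Gamma(C)$ acts on $\mc W_{\mathbf k}$ as the number $c_{k_1}\cdots c_{k_n}$. Choosing the $c_k$ to be reciprocals of distinct primes makes these numbers distinct, so the sectors are orthogonal. They span a dense subspace by Equ.~(\ref{hermite}). The same holds at $\mc E(\rho)$.

Equ.~(\ref{onwick}) shows that $\Gamma(X)$ is block diagonal with respect to these two orthogonal decompositions. Hence so are its adjoint and $\mc T$. We can then diagonalise $\mc T$ on each sector, as these are finite-dimensional. The eigenvectors can be chosen hermitian, since $F\mapsto F^\dagger$ is antiunitary, preserves the sectors, and commutes with $\mc E^\dagger$, hence with $\mc T$. This proves (i).

\emph{Step 3: the channel lies between two attenuations.}
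Let $L$ and $U$ be the attenuations with coefficients $\ell_k$ and $u_k$. Define $Z_k=X_k/u_k$ and $Z_k'=\ell_kX_k^{-1}$. If $u_k=0$, then $X_k=0$ and we set $Z_k=0$. If $\ell_k=0$, we set $Z_k'=0$. By Equ.~(\ref{hyp}), the maps $Z=\bigoplus_kZ_k$ and $Z'=\bigoplus_kZ'_k$ are admissible, and
\begin{equation}
X=UZ,\qquad L=XZ'.
\end{equation}
Since $\Gamma(Z)$ and $\Gamma(Z')$ are contractions, Step 2 gives
\begin{align*}
\mc T&=\Gamma(U)\,\Gamma(Z)\Gamma(Z)^*\,\Gamma(U)\le\Gamma(U)^2,\\
\Gamma(L)^2&=\Gamma(X)\,\Gamma(Z')\Gamma(Z')^*\,\Gamma(X)^*\le\mc T.
\end{align*}
On $\mc W_{\mathbf k}$, this is Equ.~(\ref{bounds}).
\end{proof}

\section{Classical gaussian states}

When $\Delta=0$, the blocks can be taken to be lines, and the two bounds meet.

\begin{corollary}
Let $\rho$ and $\mc E$ be classical and gaussian, with $V=V'=\mathbb R^d$ and $A,B>0$. The matrix $H=XB^{-1}X\tp A$ has an eigenbasis $Hf_k=\eta_kf_k$ with $(f_k,Af_l)=\delta_{kl}$. The products $\prod_k{\rm He}_{n_k}(\Phi(f_k))$ form an orthogonal basis of principal observables, with relevance $\prod_k\eta_k^{n_k}$. Moreover,
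\begin{equation}
\label{classical}
\mc T\,e^{\Phi(f)-\frac12(f,Af)}=e^{\Phi(Hf)-\frac12(Hf,AHf)}.
\end{equation}
\end{corollary}

\begin{proof}
The singular value decomposition of $N=A^{1/2}XB^{-1/2}$ gives an $A$-orthonormal basis $f_k$ and a $B$-orthonormal basis $g_k$ with $Xg_k=\sqrt{\eta_k}f_k$. Here $\eta_k\le1$ since $X$ is admissible, and $Hf_k=\eta_kf_k$ since $H=A^{-1/2}NN\tp A^{1/2}$. The lines through $f_k$ and $g_k$ form a splitting, and each sector is spanned by one of the stated products. Apply the theorem with $\ell_k=u_k=\sqrt{\eta_k}$. This gives the relevances, and shows that $\mc T=\Gamma(H)$. Applying Equ.~(\ref{onwick}) to the $L^2$-convergent series $\sum_n\wick{\Phi(f)^n}/n!$ gives Equ.~(\ref{classical}).
\end{proof}

For invertible symmetric $X$ we have $H=(1+A^{-1}X^{-1}YX^{-1})^{-1}$, which is the form given in Ref.~\cite{BO}.

\section{Quantum gaussian states}

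We turn to the Klein-Gordon field of mass $m$ at inverse temperature $0<\beta<\infty$. In a box and with a momentum cutoff, it has finitely many modes $(\phi_k,\pi_k)$, whose frequencies $\omega_k=\sqrt{k^2+m^2}$ we assume to be nonzero. (For the continuum, see Appendix~B.) With $\nu_k=\frac12\coth(\beta\omega_k/2)$, the state and channel have the blocks
\begin{equation}
\begin{gathered}
A_k=\nu_k\,{\rm diag}(\omega_k^{-1},\omega_k),\\
X_k=e^{-k^2\sigma^2/2}\,1,\qquad Y_k={\rm diag}(y_\phi^2,y_\pi^2),
\end{gathered}
\end{equation}
where $y^2:=y_\phi y_\pi\ge1$. Thus $y_\phi$ and $y_\pi$ are the standard deviations of the added noise. These are the conventions in which the eigenvalue formulas of Ref.~\cite{BO} hold. The diagonal entries of $X_k^2A_kB_k^{-1}$ are
\begin{equation}
\begin{split}
r_k^\phi&=\bigl(1+\omega_k\nu_k^{-1}y_\phi^2e^{k^2\sigma^2}\bigr)^{-1},\\
r_k^\pi&=\bigl(1+\omega_k^{-1}\nu_k^{-1}y_\pi^2e^{k^2\sigma^2}\bigr)^{-1}.
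\end{split}
\end{equation}
Let $r_k^-$ be the smaller of the two and $r_k^+$ the larger.

\begin{corollary}
For this state and channel, and every monotone metric, each nonzero $F\in\mc W_{\mathbf k}$ satisfies
\begin{equation}
\label{kg}
\prod_{i=1}^n\frac23\Bigl(1-\frac1{2\nu_{k_i}}\Bigr)r_{k_i}^-\le\eta(F)\le\prod_{i=1}^n4r_{k_i}^+.
\end{equation}
In particular, for all $y\ge1$ and $\sigma\ge0$, the relevance $\eta(F)$ lies between two positive multiples of
\begin{equation}
\label{decay}
y^{-2n}\,e^{-\sigma^2\sum_ik_i^2},
\end{equation}
with constants depending only on $\beta$, $m$, $\mathbf k$ and $y_\phi/y_\pi$.

The fields $\phi_k$ and $\pi_k$ are principal observables. In the relative entropy metric, their relevances are
\begin{equation}
\label{linear}
\begin{split}
\eta_k^\phi&=\frac{1+\mc O(y^{-2})}{\beta\omega_k\nu_k+\beta\omega_k^2y_\phi^2e^{k^2\sigma^2}},\\
\eta_k^\pi&=\frac{1+\mc O(y^{-2})}{\beta\omega_k\nu_k+\beta y_\pi^2e^{k^2\sigma^2}}.
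\end{split}
\end{equation}
\end{corollary}

The theorem reduces this to calculations on a single mode, which are done in Appendix~A. For distinct momenta, $\mc W_{\mathbf k}$ is the $2^n$-dimensional space of field products studied in Ref.~\cite{BO}. Repeated momenta are allowed here too. For these, Wick ordering is essential: $\phi_k^3$, for instance, has a component along $\phi_k$.

\section{Renormalisation}

The passage to the RG is now as in Ref.~\cite{BO}. In view of Equ.~(\ref{decay}), let Bob declare relevant the sectors of degree at most $n$ whose momenta all satisfy $|k|<1/\sigma$. By the theorem, their sum is spanned by principal observables and is orthogonal to all other sectors. A Wick product differs from the ordinary product by terms of lower degree in the same modes. This sum is therefore the space of all polynomials of degree at most $n$ in those modes. Two states agree on the relevant observables exactly when they have the same correlation functions up to order $n$ at momenta below $1/\sigma$. This is the condition imposed when couplings are made to run with a regulator.

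\section{Concluding remarks}

The proof uses data processing for the maps $J_C$ and $K_C$, which gives orthogonality, and for $Z$ and $Z'$, which gives the bounds. It needs no imaginary time evolution, no formula for $\mc R_\rho^\dagger$, and no asymptotic expansion. It also explains why the sectors and the decay rates are the same for all monotone metrics: both come from identities between channels, and those identities do not involve a metric. We have not treated the perturbative example around a nongaussian state in Appendix~B of Ref.~\cite{BO}, on which the RG conditions there do not depend.

\section*{Appendix A: The Klein-Gordon field}

We prove Corollary 2, dropping the index $k$ and writing $x=e^{-k^2\sigma^2/2}$.

If $M$ is a positive diagonal $2\times2$ matrix, then $\frac i2M^{-1/2}\Delta M^{-1/2}$ has eigenvalues $\pm1/(2\sqrt{\det M})$. Here $\sqrt{\det A}=\nu>\frac12$ and $\nu':=\sqrt{\det B}\ge y^2\ge1$. Hence
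\begin{gather*}
\bigl(1-\tfrac1{2\nu}\bigr)A\le A+\tfrac i2\Delta\le2A,\\
\tfrac12B\le B+\tfrac i2\Delta\le\tfrac32B.
\end{gather*}
We also have $r^-B\le x^2A\le r^+B$, and $X$ is admissible. Therefore Equ.~(\ref{hyp}) holds with
\[
\ell^2=\tfrac23\bigl(1-\tfrac1{2\nu}\bigr)r^-,\qquad u^2=\min(1,4r^+),
\]
which proves Equ.~(\ref{kg}).

Each of $r^\phi,r^\pi$ has the form $(1+\kappa w)^{-1}$, where $w=y^2e^{k^2\sigma^2}\ge1$, and $\kappa>0$ depends only on $\beta$, $\omega$ and $y_\phi/y_\pi$. It thus lies between $1/((1+\kappa)w)$ and $1/(\kappa w)$. This gives Equ.~(\ref{decay}).

It remains to treat the fields themselves. The states are products over modes and $\theta(p,q)$ is homogeneous, so the other modes drop out of Equ.~(\ref{metric}). A one-mode state with covariance ${\rm diag}(a_\phi,a_\pi)$ and $\nu=\sqrt{a_\phi a_\pi}$ is diagonal in the number basis of the ladder operator
\[
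\alpha=\sqrt{\nu/2}\,\bigl(\phi/\sqrt{a_\phi}+i\pi/\sqrt{a_\pi}\bigr).
\]
Its eigenvalues obey $p_{j+1}/p_j=(\nu-\frac12)/(\nu+\frac12)$ and $\sum_j(j+1)p_j=\nu+\frac12$. The matrices $\alpha$ and $\alpha^\dagger$ have disjoint supports, so they are orthogonal, and
\[
\|\alpha\|^2=\|\alpha^\dagger\|^2=\sum_j(j+1)\theta(p_j,p_{j+1})=\nu\gamma(\nu),
\]
where $\gamma(\nu)=\theta(1+\frac1{2\nu},1-\frac1{2\nu})$. It follows that $\phi\perp\pi$, with $\|\phi\|^2=a_\phi\gamma(\nu)$ and $\|\pi\|^2=a_\pi\gamma(\nu)$.

This applies to both $\rho$ and $\mc E(\rho)$. Since $\mc E^\dagger\phi=x\phi$ and $\mc E^\dagger\pi=x\pi$, the block of $\mc E^\dagger$ on this sector is diagonal in orthogonal bases. So $\phi$ and $\pi$ are principal, with
\begin{equation}
\eta^{\phi}=\frac{x^2\|\phi\|^2_\rho}{\|\phi\|^2_{\mc E(\rho)}}=r^{\phi}\frac{\gamma(\nu)}{\gamma(\nu')},\qquad
\eta^{\pi}=r^{\pi}\frac{\gamma(\nu)}{\gamma(\nu')}.
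\end{equation}
From $\min(p,q)\le\theta(p,q)\le(p+q)/2$ we get $1-\frac1{2y^2}\le\gamma(\nu')\le1$. For the relative entropy, $\theta(p,q)=(p-q)/\log(p/q)$, so that $\gamma(\nu)=1/(\beta\omega\nu)$. This proves Equ.~(\ref{linear}).

\section*{Appendix B: Data processing and the continuum}

For completeness, we recall the variational proof of Equ.~(\ref{dp}); compare Ref.~\cite{petz85}. Classically it is Jensen's inequality. In the quantum case, L\"owner's theorem~\cite{KA} provides a probability measure $\mu$ on $[0,1]$ with
\[
\theta(p,q)=\int\Bigl(\frac\lambda p+\frac{1-\lambda}q\Bigr)^{-1}d\mu(\lambda).
\]
Consequently $\|F\|_\rho^2=\int N_\lambda(F)\,d\mu(\lambda)$, where $N_0(F)=\rho(F^\dagger F)$, $N_1(F)=\rho(FF^\dagger)$, and otherwise
\begin{equation}
\label{var}
N_\lambda(F)=\inf_{F_1+F_2=F}\biggl[\frac{\rho(F_1F_1^\dagger)}\lambda+\frac{\rho(F_2^\dagger F_2)}{1-\lambda}\biggr].
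\end{equation}
To see this, minimise one matrix element at a time. Truncating the optimal $F_1$ to a finite matrix shows that bounded $F_1,F_2$ suffice. Now apply $\mc E^\dagger$ to any decomposition of $F$, and use the Schwarz inequality $\mc E^\dagger(W)^\dagger\mc E^\dagger(W)\le\mc E^\dagger(W^\dagger W)$ with $W=F_1^\dagger$ and $W=F_2$ (or $W=F^\dagger,F$ at the endpoints). Integrating over $\lambda$ gives Equ.~(\ref{dp}).

Equ.~(\ref{var}) does not mention a density matrix. When $V$ is infinite-dimensional, we can therefore take it as the definition of the metric on the span of the Weyl operators, and complete. Equ.~(\ref{dp}) holds by the same argument. Equ.~(\ref{crude}) follows by taking $F_1=\lambda F$, since $\int\lambda\,d\mu=\theta'(1)=\frac12$.

The required channels also exist in any dimension. The map~(\ref{channel}) is the homomorphism $e^{i\Phi(f)}\mapsto e^{i\Phi(Xf)}\otimes e^{i\Phi''(f)}$, where $\Phi''$ has commutator form $\Delta'-X\tp\Delta X$, followed by averaging the second factor in the gaussian state of covariance $Y$.

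With this definition, Steps 1--3 apply to any splitting into finitely many blocks, once the sectors are replaced by their closures. They give the orthogonal decomposition, its invariance, and Equ.~(\ref{bounds}). They no longer give an eigenbasis, since $\mc T$ may have continuous spectrum. For the massive Klein-Gordon field, take bounded, compactly supported test functions of momentum, and let the blocks be the cells of a finite partition of momentum space. Equ.~(\ref{kg}) then holds with each lower factor replaced by its infimum over the cell, and each upper factor by its supremum.

\end{document}
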